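# A Short Proof that Shrinkage Gives Large Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telgarsky (2013) proved that boosting with sufficiently shrunken steps approximately maximizes the $l_1$ margin. His theorem covers four step size rules and a class of losses containing the exponential and logistic losses. This note derives the whole theorem from one lemma about a single round, proved by following the log-odds of the chosen weak learner along the line search. With shrinkage $\nu$, all four rules asymptotically attain at least a fraction $1-\nu/2$ of the maximum margin. The bound comes with a rate, including for the two rules whose original guarantee had none. A three-column example shows that the fraction cannot be improved in general.

## 1. Introduction

AdaBoost (Freund & Schapire, 1997) finds classifiers with large margins (Schapire et al., 1998), but not always with the largest possible margin (Rudin et al., 2004). Telgarsky (2013, Theorem 3.5) showed that the shortfall can be made arbitrarily small by *shrinkage*, the practice of multiplying each step by a small constant $\nu$ (Friedman, 2001).

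For uniformly short steps, a second order expansion of the risk explains this. The difficulty is that a shrunken AdaBoost step, or a shrunken optimal step, need not be short: its length is unbounded as the weak learner's error tends to zero. The original proof treats the four step size rules separately, through a dozen supporting statements, and most of the work goes to these two rules.

The proof here does not need steps to be short. Move along the search direction, and let $\psi$ be half the log-odds that the chosen weak learner is correct under the changing example weights. For the exponential loss, $\psi$ falls at speed at most one, and the log-risk falls at speed $\tanh\psi$. AdaBoost's step has length $\psi(0)$. Since $\tanh$ is concave on $[0,\infty)$, after a fraction $s$ of that step the log-risk is still falling at no less than $1-s$ times its initial speed. Averaging over $s\in[0,\nu]$ gives the factor $1-\nu/2$. The same calculation handles the other losses and the optimal step, with constants that tend to one.

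### 1.1. Outline

Section 2 sets out the losses, the algorithm, and the step sizes. Section 3 states the single-round lemma, the margin theorem, and the example showing tightness. Section 4 lists what is left open. The proofs are in the appendices and use no outside results. The margin theorem needs only Appendices A, B.1, and B.2.

### 1.2. Related Work

The closest work is Telgarsky (2013), from which the setting and notation are taken. For the AdaBoost and optimal steps, that paper bounds the margin distribution by a product over rounds and proves a monotonicity lemma for the factors. It then analyzes a threshold function $\Upsilon_\nu$, which generalizes one of Rätsch & Warmuth (2005), and treats the optimal step as a perturbation of the AdaBoost step. None of these stages is needed here, nor is a separate convergence analysis of the risk. Two parts are kept: restarting the analysis at a late round, and the treatment of the Wolfe search, which builds on Telgarsky (2012).

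Other proofs are known when the steps are kept small, going back at least to Zhang & Yu (2005). For the exponential loss, Freund, Grigas & Mazumder (2013) use mirror descent to show that steps $\alpha_s$ give a margin within $(\ln m+\frac12\sum_s\alpha_s^2)/\sum_s\alpha_s$ of the maximum on $m$ examples. Gunasekar et al. (2018), Nacson et al. (2019), and Ji & Telgarsky (2021) treat steepest or gradient descent under upper bounds on the step sizes. These arguments do not directly cover the two unbounded rules (see Section 3.3).

Several ingredients below are old. The split of a real-valued weak learner into correct and incorrect parts is from Schapire & Singer (1999), and Telgarsky (2013) uses the ratio of the two parts to locate the optimal step. The passage from risk to margins follows Schapire et al. (1998).

Closest to the main calculation, Rudin et al. (2007, equation (4.2)) write the decrease in log-risk as an integral of $\tanh$, for binary weak learners and the exponential loss. For AdaBoost's step, the decrease bound in Lemma 3.1 is also a case of the inequality of Kearns & Saul (1998), proved in full by Berend & Kontorovich (2013). The contribution here is to replace exact formulas with bounds on $\psi'$, so that one calculation serves the different losses and step sizes.

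## 2. Algorithms and Notation

A sample $(x_i,y_i)_{i=1}^m$ with labels $\pm1$ and weak learners $h_1,\dots,h_n$ are encoded by the matrix $A\in[-1,+1]^{m\times n}$ with entries $A_{ij}=-y_ih_j(x_i)$. The matrix is *binary* if every entry is $\pm1$. The margin of a nonzero weighting $\lambda\in\mathbb R^n$, and the maximum margin, are
$$
\mathcal M(A\lambda):=\min_i\frac{-(A\lambda)_i}{\|\lambda\|_1},
\qquad
\gamma:=\max_{\|\lambda\|_1=1}\mathcal M(A\lambda).
$$
Throughout, the instance is separable: $\gamma>0$.

### 2.1. The Family of Loss Functions

**Definition 2.1.** Let $\ell:\mathbb R\to(0,\infty)$ be strictly convex and twice continuously differentiable. Write $C_\ell(z)$ for the least $C\ge1$ such that
$$
C^{-1}e^x\le\ell(x),\ \ell'(x),\ \ell''(x)\le Ce^x\qquad\text{for all }x\le z.
$$
Then $\ell\in\mathbb L$ means that $C_\ell$ is finite everywhere, and $\ell\in\mathbb L_\infty$ means that also $C_\ell(z)\to1$ as $z\to-\infty$.

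The function $C_\ell$ is nondecreasing, and each $\ell\in\mathbb L$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. The exponential loss has $C_\ell\equiv1$, and the logistic loss $\ln(1+e^x)$ has $C_\ell(z)=(1+e^z)^2$, so both lie in $\mathbb L_\infty$. The empirical risk of $\lambda$ is $\mathcal L(A\lambda)$, where $\mathcal L(z):=\frac1m\sum_i\ell(z_i)$.

### 2.2. Algorithm

Boosting starts from $\lambda_0=0$. Round $t$ picks $v_t\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ minimizing $\nabla\mathcal L(A\lambda_{t-1})^\top Av_t$, and sets $\lambda_t=\lambda_{t-1}+\alpha_tv_t$. The *edge*, the curvature constant, and the line search objective of the round are
$$
\gamma_t:=\frac{\|A^\top\nabla\mathcal L(A\lambda_{t-1})\|_\infty}{\|\nabla\mathcal L(A\lambda_{t-1})\|_1},
\qquad
C_t:=C_\ell\big(\ell^{-1}(m\mathcal L(A\lambda_{t-1}))\big),
\qquad
f_t(\alpha):=\mathcal L(A(\lambda_{t-1}+\alpha v_t)).
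$$

For shrinkage $\nu\in(0,1]$, the four step size rules are as follows. The restrictions on the last two are those of Telgarsky (2013, Theorem 3.5), and are treated here as part of the rules.

* **Quadratic upper bound.** $\alpha_t=\nu\gamma_t/C_t^4$.
* **Wolfe.** $\alpha_t$ is any number with
$$
f_t(\alpha_t)\le f_t(0)+(1-\nu/2)\alpha_tf_t'(0)
\qquad\text{and}\qquad
f_t'(\alpha_t)\ge(1-\nu/4)f_t'(0).
$$
* **AdaBoost** (for $\ell=\exp$). $\alpha_t=\frac\nu2\ln\frac{1+\gamma_t}{1-\gamma_t}=\nu\operatorname{artanh}\gamma_t$.
* **Optimal** (for binary $A$). $\alpha_t=\nu\operatorname{arg\,min}_\alpha f_t(\alpha)$.

All these steps are positive, since $f_t$ is convex with $f_t'(0)<0$. Set $\kappa:=4$ for the Wolfe rule and $\kappa:=1$ for the others.

One case is trivial. If a column of $A$ equals $\pm\mathbf 1$, then $Av_t=-\mathbf 1$ in every round. The first two rules then give margin $1$ for all $t\ge1$, and the last two are undefined. Such matrices are excluded from now on.

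Two standard facts will be used repeatedly.

**Proposition 2.2.** *Let $\ell\in\mathbb L$ and $t\ge1$. Then $\gamma_t\ge\gamma$. Moreover, if $\mathcal L(z)\le\mathcal L(A\lambda_{t-1})$, then for each $i$ the numbers $\ell(z_i),\ell'(z_i),\ell''(z_i)$ are within a factor $C_t$ of $e^{z_i}$, and hence within a factor $C_t^2$ of each other.*

## 3. The Separable Case

### 3.1. Convergence of Empirical Risk

Margins are governed by the decrease in log-risk per unit of step length. The following lemma bounds this quantity and shows that the steps do not vanish.

**Lemma 3.1.** *Let $\gamma>0$, $\ell\in\mathbb L$, and $\nu\in(0,1]$. Under each of the four rules, every round $t$ satisfies*
$$
\alpha_t\ge\frac{\nu\gamma_t}{\kappa C_t^4}
\qquad\text{and}\qquad
\mathcal L(A\lambda_t)\le\mathcal L(A\lambda_{t-1})\exp\left(-\frac{(1-\nu/2)\gamma_t}{C_t^6}\,\alpha_t\right).
$$

Substituting the first bound into the second shows that the risk falls below $\epsilon$ within $\mathcal O(\gamma^{-2}\ln(1/\epsilon))$ rounds, with a constant depending on $\nu$ and $C_1$.

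### 3.2. Margin Maximization

Write $S_t:=\alpha_1+\dots+\alpha_t$ for the total length of the first $t$ steps.

**Theorem 3.2.** *Let $\gamma>0$, $\ell\in\mathbb L_\infty$, and $\nu\in(0,1]$. Under each of the four rules,*
$$
\liminf_{t\to\infty}\mathcal M(A\lambda_t)\ge(1-\nu/2)\gamma. \tag{1}
$$
*In particular, for every $\epsilon>0$ and every shrinkage $\nu<2\epsilon/\gamma$, there is a $T$ such that $\mathcal M(A\lambda_t)\ge\gamma-\epsilon$ for all $t\ge T$.*

*More precisely, fix $t_0\ge0$ and put*
$$
\theta:=\frac{(1-\nu/2)\gamma}{C_{t_0+1}^6},
\qquad
c_0:=\max\big\{1,\ mC_{t_0+1}\mathcal L(A\lambda_{t_0})e^{\theta S_{t_0}}\big\}.
$$
*Then*
$$
\mathcal M(A\lambda_t)\ge\theta-\frac{\kappa C_1^4\ln c_0}{t\nu\gamma} \tag{2}
$$
*for every $t>t_0$ at which the right side is positive.*

The statement with $\epsilon$ is Theorem 3.5 of Telgarsky (2013), with the required shrinkage made explicit. That theorem is printed without a relation between $\nu$ and $\epsilon$, but its proof takes $\nu$ sufficiently small, and Proposition 3.3 below shows that this is necessary. Since $\gamma\le1$, any $\nu\le\epsilon$ works for all instances at once.

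### 3.3. Discussion

For the exponential loss, taking $t_0=0$ turns (2) into
$$
\mathcal M(A\lambda_t)\ge\Big(1-\frac\nu2\Big)\gamma-\frac{\kappa\ln m}{t\nu\gamma}.
$$
For the first two rules this is the rate in Telgarsky (2013, Lemmas 3.6 and 3.7). For the other two, the margin maximization results there (Lemmas 3.8 and 3.9) have no rate. Here, AdaBoost with shrinkage $\nu<1$ has margin at least $(1-\nu)\gamma$ once $t\ge2\ln(m)/(\nu\gamma)^2$, the same guarantee as for the quadratic upper bound.

The usual smoothness argument does not give this. It guarantees a decrease in log-risk of $\gamma_t-\alpha_t/2$ per unit length. For AdaBoost's step this equals $\gamma_t-\frac\nu2\operatorname{artanh}\gamma_t$, which tends to $-\infty$ as $\gamma_t\to1$, however small $\nu$ is. Lemma 3.1 gives $(1-\nu/2)\gamma_t$ for every edge.

The constant in (1) is also the right one.

**Proposition 3.3.** *Let $\ell=\exp$, $\nu\in(0,1]$, and $\delta>0$. For each of the quadratic upper bound, Wolfe, and AdaBoost rules, there are a three-column matrix with $\gamma>0$ and a run of the algorithm such that*
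$$
\lim_{t\to\infty}\mathcal M(A\lambda_t)\le(1-\nu/2+\delta)\gamma.
$$

In the example, the algorithm alternates between two columns and never tries a better third one. Cycling as a cause of poor margins was identified by Rudin et al. (2004). Rudin et al. (2007) proved a related tightness result for AdaBoost without shrinkage, allowing suboptimal choices of weak learner.

## 4. Discussion

The assumption that $A$ is binary enters only through the upper bound on $\psi'$ in (4) below. That bound keeps the minimizer of the line search from lying far beyond the point where the edge has become small. This note does not settle whether the optimal step needs such an assumption. Proposition 3.3 uses real-valued matrices, so it leaves open the best constant for binary ones. The results of Telgarsky (2013, Section 4) on nonseparable instances are separate from the margin maximization theorem and are not revisited.

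## A. Deferred Material from Section 2

*Proof of Proposition 2.2.* Let $w:=\nabla\mathcal L(A\lambda_{t-1})$, which has positive entries, and let $\bar\lambda$ have unit $l_1$ norm and margin $\gamma$. Then $\gamma\|w\|_1\le-w^\top A\bar\lambda\le\|A^\top w\|_\infty$, so $\gamma_t\ge\gamma$.

Next, $\ell(z_i)\le m\mathcal L(z)\le m\mathcal L(A\lambda_{t-1})$ gives $z_i\le\ell^{-1}(m\mathcal L(A\lambda_{t-1}))$. The second claim now follows from the definition of $C_t$. ∎

## B. Deferred Material from Section 3

### B.1. Deferred Material from Section 3.1

*Proof of Lemma 3.1.* Write $f:=f_t$, $K:=C_t^2$, $z:=A\lambda_{t-1}$, and $u:=Av_t\in[-1,1]^m$. Split the example weights into the weak learner's correct and incorrect parts:
$$
W_\pm(\alpha):=\frac1m\sum_{i=1}^m\frac{1\mp u_i}{2}\,\ell'(z_i+\alpha u_i),
\qquad
\psi:=\frac12\ln\frac{W_+}{W_-}.
$$
Both parts are positive because $u\ne\pm\mathbf 1$. Their sum is $\|\nabla\mathcal L(z+\alpha u)\|_1$, and
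$$
-f'=W_+-W_-=(W_++W_-)\tanh\psi .
$$
In particular $\tanh\psi(0)=\gamma_t$, so $\psi(0)\ge\gamma_t$.

By convexity, $I:=\{\alpha\ge0:f'(\alpha)\le0\}$ is a closed interval starting at $0$. On it, $\psi\ge0$ and $f\le f(0)$, so Proposition 2.2 applies. It gives $W_++W_-\ge f/K$, and therefore
$$
-(\ln f)'\ge\frac{\tanh\psi}{K}\qquad\text{on }I. \tag{3}
$$

Differentiating $W_\pm$ replaces each $\ell'$ by $u_i\ell''$, so $|W_\pm'|\le KW_\pm$ on $I$. If $A$ is binary, then $W_+$ has only terms with $u_i=-1$ and $W_-$ only terms with $u_i=1$, so also $W_+'\le-W_+/K$ and $W_-'\ge W_-/K$. Since $2\psi'=W_+'/W_+-W_-'/W_-$, it follows that on $I$,
$$
\psi'\ge-K,\qquad\text{and}\qquad\psi'\le-1/K\ \text{ if $A$ is binary.} \tag{4}
$$
The interval $I$ can end only at a zero of $\psi$, so it contains $[0,\psi(0)/K]$. If $A$ is binary it does end, at the unique minimizer of $f$.

**The quadratic upper bound, AdaBoost, and optimal steps.** Write $\alpha_t=\nu a$.

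For the quadratic upper bound, $a=\gamma_t/K^2$. For AdaBoost, $a=\psi(0)$ and $K=1$. In both cases $\gamma_t/K^2\le a\le\psi(0)/K$. Hence $[0,a]\subseteq I$, and for $\alpha\in[0,a]$ the first part of (4) gives
$$
\psi(\alpha)\ge\psi(0)-K\alpha\ge(1-\alpha/a)\,\psi(0).
$$
For the optimal step, $I=[0,a]$, so $a\ge\psi(0)/K\ge\gamma_t/K^2$. Since $\psi(a)=0$, for $\alpha\in[0,a]$ the second part of (4) gives
$$
\psi(\alpha)\ge(a-\alpha)/K\ge K^{-2}(1-\alpha/a)\,\psi(0).
$$

Thus all three rules have $\alpha_t\ge\nu\gamma_t/K^2$, and $\psi(\alpha)\ge K^{-2}(1-\alpha/a)\psi(0)$ on $[0,a]$. By concavity, $\tanh(s\psi(0))\ge s\gamma_t$ for $s\in[0,1]$. Integrating (3) now gives the claimed decrease:
$$
\ln\frac{f(0)}{f(\alpha_t)}\ge\frac{\gamma_t}{K^3}\int_0^{\nu a}\Big(1-\frac\alpha a\Big)\,d\alpha=\frac{(1-\nu/2)\gamma_t}{K^3}\,\alpha_t .
$$

**The Wolfe step.** By (3), $-f'(0)\ge\gamma_tf(0)/K$. The first Wolfe condition and $1-x\le e^{-x}$ then give
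$$
f(\alpha_t)\le f(0)\exp\big(-(1-\nu/2)\gamma_t\alpha_t/K\big),
$$
which implies the claimed decrease. By convexity, $f\le f(0)$ on $[0,\alpha_t]$, so there $f''\le Kf\le Kf(0)$ by Proposition 2.2. The second Wolfe condition gives
$$
Kf(0)\,\alpha_t\ge f'(\alpha_t)-f'(0)\ge-\frac\nu4f'(0)\ge\frac{\nu\gamma_tf(0)}{4K},
$$
that is, $\alpha_t\ge\nu\gamma_t/(4K^2)$. ∎

*Remark.* The proof gives slightly more than was stated. Only the optimal step loses the factor $K^{-2}$, so for the other rules the exponent $6$ in Lemma 3.1 and Theorem 3.2 can be lowered to $2$. Also, AdaBoost's step needs only $\psi'\ge-1$, which holds whenever $\ell''\le\ell'$. Both results therefore hold for that step with the logistic loss as well.

### B.2. Deferred Material from Section 3.2

*Proof of Theorem 3.2.* By Lemma 3.1 the risk decreases, so $C_t$ is nonincreasing. Together with $\gamma_t\ge\gamma$, the two parts of the lemma show that
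$$
S_t\ge\frac{t\nu\gamma}{\kappa C_1^4},
\qquad\text{and}\qquad
e^{\theta S_t}\mathcal L(A\lambda_t)\ \text{ is nonincreasing for }t\ge t_0. \tag{5}
$$
For $t>t_0$ and every example $i$, Proposition 2.2 and (5) give
$$
e^{(A\lambda_t)_i}\le mC_{t_0+1}\mathcal L(A\lambda_t)\le c_0e^{-\theta S_t},
$$
and hence
$$
\frac{-(A\lambda_t)_i}{S_t}\ge\theta-\frac{\ln c_0}{S_t}\ge\theta-\frac{\kappa C_1^4\ln c_0}{t\nu\gamma}.
$$
When the right side is positive, $\lambda_t\neq0$, and (2) follows from $\|\lambda_t\|_1\le S_t$.

By (5) the risk tends to $0$, so $C_t\to1$ because $\ell\in\mathbb L_\infty$. Letting $t\to\infty$ and then $t_0\to\infty$ in (2) proves (1). Finally, $\nu<2\epsilon/\gamma$ means that $(1-\nu/2)\gamma>\gamma-\epsilon$, which gives the required $T$. ∎

### B.3. Deferred Material from Section 3.3

*Proof of Proposition 3.3.* Fix $d\in(1/2,1)$ with $(1-d^2\nu/2)/d<1-\nu/2+\delta$. For a large integer $k$, put
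$$
s:=\tfrac12\ln(1+1/k),\qquad\alpha:=2s/d,\qquad\mu:=g-d\tanh s,
$$
where $g:=\tanh(\alpha/\nu)$ for the AdaBoost rule and $g:=\alpha/\nu$ for the other two. As $k\to\infty$, all these numbers tend to $0$, and $\mu/g\to1-d^2\nu/2>0$. Let $-A$ consist of
$$
k+1\text{ rows }(\mu+d,\ \mu-d,\ dg)
\qquad\text{and}\qquad
k\text{ rows }(\mu-d,\ \mu+d,\ dg).
$$
For large $k$ the entries lie in $(-1,1)$ and $\mu>0$. The third column shows that $\gamma\ge dg>0$.

Consider first the quadratic upper bound and AdaBoost rules. Initially the total weights of the two groups of rows have ratio $e^{2s}$. The weighted means of the columns of $-A$ are therefore
$$
\mu+d\tanh s=g,\qquad\mu-d\tanh s,\qquad dg.
$$
The first is strictly largest in absolute value, so $v_1=\mathbf e_1$, and the step is $\alpha$ by the choice of $g$. This step multiplies the weight ratio by $e^{-2d\alpha}=e^{-4s}$, which exchanges the normalized weights of the two groups. By symmetry, the next round adds $\alpha\mathbf e_2$ and restores them.

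Hence $\lambda_t=\alpha(\lceil t/2\rceil,\lfloor t/2\rfloor,0)$, and the margin tends to $\mu$. For large $k$, the choice of $d$ gives $\mu/\gamma\le\mu/(dg)<1-\nu/2+\delta$.

It remains to check that the quadratic upper bound step $\alpha=\nu g$ is also a Wolfe step in this run. Put $f:=f_t/f_t(0)$, so that $f(0)=1$ and $f'(0)=-g$. On $[0,\alpha]$ we have $e^{-\alpha}\le f\le1$, the upper bound because $[0,\alpha]\subseteq I$ in Appendix B.1. The entries of the chosen column have absolute value at least $d-\mu$. For large $k$ it follows that $1/4\le(d-\mu)^2e^{-\alpha}\le f''\le1$ on $[0,\alpha]$. Therefore
$$
f(\alpha)\le1-g\alpha+\alpha^2/2=1-(1-\nu/2)g\alpha
\qquad\text{and}\qquad
f'(\alpha)\ge-g+\alpha/4=-(1-\nu/4)g,
$$
which are the two Wolfe conditions. ∎
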